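# A short proof of the EV-GAN approximation theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The EV-GAN generator of Allouche, Girard and Gobet rests on a uniform bound for the approximation of a corrected tail-index function by a one-hidden-layer ReLU network. We give a short, self-contained proof of this bound. The asymptotic expansions of the original argument are replaced by one exact identity, from which the required regularity follows by the product rule. The full range of the second-order parameter is covered, with a smaller constant. The same identity also shows that the rate $J^{-2}$ is attained with $J$ neurons for every negative second-order parameter.

**Keywords:** Extreme-value theory, neural networks, approximation rates

## 1. Introduction

**Context.** A ReLU network is bounded on $[0,1]$, so it cannot be uniformly close to the quantile function of a heavy-tailed distribution. The consequences for generative models are studied by Huster et al. (2021). In the EV-GAN of Allouche et al. (2022), the network learns instead a bounded transform of the quantile function, the tail-index function (TIF). This transform is in general not differentiable at $1$, and explicit terms are subtracted from it to obtain a smoother function $f^{\mathrm{CTIF}}$, the corrected TIF.

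**Background results.** The main result of Allouche et al. (2022), their Theorem 4, states that a network with $J\ge 6$ neurons approximates $f^{\mathrm{CTIF}}$ uniformly on $[0,1]$ with error at most

$$\frac{[\partial_u f^{\mathrm{CTIF}}]_\alpha}{4}\left\lceil\frac{J-3}{3}\right\rceil^{-\alpha-1}=\mathcal O(J^{-\alpha-1}). \tag{1}$$

Here $[\cdot]_\alpha$ is the Hölder seminorm, and $\alpha$ depends on the second-order parameter $\rho$ of the distribution:

$$\alpha\in(0,-1-\rho)\ \text{ if } -2\le\rho<-1,\qquad \alpha=1\ \text{ if } \rho<-2. \tag{2}$$

The difficulty is to show that the seminorm is finite. The original proof expands both factors of the TIF and their first two derivatives, with three of the expansions left to computer algebra. It multiplies them out, expands the correction in the same way, and matches the singular terms. The endpoint $0$ needs a further analysis. This work occupies Propositions 1–2 and Lemmas 8–10 of that paper, and we know of no other proof. The later error bound of Allouche et al. (2026) concerns a different model, with eLU activations.

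**Contributions.** We show that the cancellation can be carried out exactly, before any differentiation. The logarithmic integrals in the correction have total coefficient zero, and what remains shares a factor with the main part of the TIF. This gives

$$f^{\mathrm{CTIF}}(u)=(1-u)^2\times(\text{explicit function})+(\text{second-order remainder}).$$

The explicit function is built by sums and products from functions with two bounded derivatives in the variable $t=-\log(1-u)$. Its derivatives therefore never have to be computed, and both endpoints are handled at once. No theorem on regular variation is needed.

The other ingredients are classical. The logarithmic variable is a standard tool for point singularities (Kondrat'ev, 1967). The two elementary closing steps, a Hölder estimate and an interpolation estimate, are those of Allouche et al. (2022, Lemmas 11–12), and are proved again here in a few lines. Writing an interpolant with one neuron per cell is also standard, see for instance Agapiou et al. (2026, Lemma 10). The additional rate $J^{-2}$ uses the graded knots of Rice (1969), see also de Boor (1973).

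Section 2 states the results and Section 3 concludes. Two lemmas are proved in Appendix A, and the results are deduced in Appendix B.

## 2. Main results

### 2.1 Regularity of the corrected TIF

The setting is that of Allouche et al. (2022). Let $X$ have a continuous, strictly increasing distribution function and quantile function $q_X$. Put $\eta=\mathbb P(X\ge1)>0$, so that $q_X(1-\eta)=1$. In terms of $q_X$, the assumptions read as follows.

$(\mathbf H_1)$: $q_X(1-1/x)=x^\gamma L(x)$, where $\gamma>0$ and $L$ is slowly varying.

$(\mathbf H_2)$: $L(x)=c_\infty\exp\big(\int_1^x\varepsilon(y)\,\mathrm dy/y\big)$, where $c_\infty>0$ and $\varepsilon(x)=x^\rho\ell(x)$, with $\rho<0$ and $\ell$ slowly varying.

$(\mathbf H_3)$: $\ell$ is normalized, that is, $\ell(x)=\ell(1)\exp\big(\int_1^x\delta(y)\,\mathrm dy/y\big)$ for a bounded measurable function $\delta$ tending to $0$ at infinity.

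In particular, $(\mathbf H_3)$ covers every continuously differentiable $\ell$ with $x\ell'(x)/\ell(x)\to0$, which is the form used in the original proof. Only the values of $\varepsilon$ and $\delta$ on $[1/\eta,\infty)$ will matter.

The limit $L_\infty=\lim_{x\to\infty}L(x)$ is finite and positive, see (9) below. Let $\beta=\gamma\log\eta-\log L_\infty$. For $u\in(0,1)$, the TIF and its corrected version are

$$f^{\mathrm{TIF}}(u)=-\frac{\log q_X(1-(1-u)\eta)}{\log((1-u^2)/2)},\qquad f^{\mathrm{CTIF}}=f^{\mathrm{TIF}}-g\Big(\gamma+\sum_{j=0}^3c_j\Phi_j\Big)-\kappa h. \tag{3}$$

Here $g(u)=5u^4-4u^5$, $h(u)=u(1-u)^2$, and

$$c_0=c_3=\beta,\qquad c_1=-\gamma/2,\qquad c_2=(\gamma-\beta)/2.$$

The constant $\kappa$ is $\partial_uf^{\mathrm{TIF}}(0)$, but its value plays no role. From now on, write

$$s=1-u,\qquad t=-\log s,\qquad m=-\log(1-s/2),\qquad D=t+m=-\log\frac{1-u^2}{2}.$$

Every function of $u\in(0,1)$ is also viewed as a function of $t\in(0,\infty)$. With $\operatorname{li}(s)=\int_0^s\mathrm dy/\log y$, the functions $\Phi_j$ in (3) are

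$$\Phi_0=-\frac1t,\qquad \Phi_1=-\operatorname{li}(s),\qquad \Phi_2=\Phi_1-\frac st,\qquad \Phi_3=\frac12\Big(\Phi_1-\frac st+\frac s{t^2}\Big). \tag{4}$$

Finally, introduce the second-order remainder

$$R=\log L_\infty-\log L(e^t/\eta)=\int_t^\infty\varepsilon(e^\tau/\eta)\,\mathrm d\tau. \tag{5}$$

The key step is the following identity.

**Proposition 1** *Under $(\mathbf H_1)$–$(\mathbf H_3)$, there are functions $P_0,P_1,P_2$ of $u$, infinitely differentiable on $[0,1]$, such that on $(0,1)$*

$$f^{\mathrm{CTIF}}=s^2\left[\frac{\gamma t-\beta}{D}\Big(P_0-\frac gt\,P_1+\frac g{t^2}\,P_2\Big)-\kappa u\right]-\frac RD. \tag{6}$$

*Moreover, $f^{\mathrm{CTIF}}(u)\to0$ as $u\to0$.*

The first term of (6) is $\mathcal O(s^2)$, and the second is $\mathcal O(s^p)$ for every $p<-\rho$. The next result says that each differentiation costs at most one power of $s$.

**Proposition 2** *Under $(\mathbf H_1)$–$(\mathbf H_3)$, let $p\in(0,2]$ satisfy $p<-\rho$. Then $f^{\mathrm{CTIF}}$ has a locally Lipschitz derivative on $(0,1)$, and there is a constant $C$ such that*

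$$|\partial_u^kf^{\mathrm{CTIF}}(u)|\le C(1-u)^{p-k},\qquad k=0,1,2, \tag{7}$$

*for all $u\in(0,1)$ (almost all if $k=2$).*

In particular, $f^{\mathrm{CTIF}}$ extends continuously to $[0,1]$, with value $0$ at both endpoints. Write $[f]_\alpha=\sup_{u\ne v}|f(u)-f(v)|/|u-v|^\alpha$, the supremum being over $[0,1]$.

**Corollary 3** *Under $(\mathbf H_1)$–$(\mathbf H_3)$, let $\rho<-1$ and let $\alpha$ satisfy (2). Then $f^{\mathrm{CTIF}}\in C^1([0,1])$ and $[\partial_uf^{\mathrm{CTIF}}]_\alpha<\infty$.*

### 2.2 Approximation error

Let $\sigma(x)=\max(x,0)$. Interpolation at equally spaced knots now gives the approximation theorem.

**Theorem 4** *Under $(\mathbf H_1)$–$(\mathbf H_3)$, let $\rho<-1$ and let $\alpha$ satisfy (2). For every $J\ge1$, one can find $(a_j,w_j,b_j)\in\mathbb R^3$, $j=1,\dots,J$, with*

$$\sup_{u\in[0,1]}\Big|f^{\mathrm{CTIF}}(u)-\sum_{j=1}^Ja_j\sigma(w_ju+b_j)\Big|\le\frac{[\partial_uf^{\mathrm{CTIF}}]_\alpha}{4}\,J^{-\alpha-1}=\mathcal O(J^{-\alpha-1}). \tag{8}$$

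Since $J\ge\lceil(J-3)/3\rceil\ge1$ for $J\ge6$, this implies (1), that is, Theorem 4 of Allouche et al. (2022) with its explicit constant.

The next statement is a by-product and is not needed for Theorem 4. By (7), the second derivative can blow up only at $u=1$, so it pays to move the knots towards that point.

**Theorem 5** *Under $(\mathbf H_1)$–$(\mathbf H_3)$, for any $\rho<0$, the parameters $(a_j,w_j,b_j)$ can be chosen so that the left-hand side of (8) is $\mathcal O(J^{-2})$.*

## 3. Conclusion

The EV-GAN approximation theorem reduces to the identity (6), the product rule and linear interpolation. With graded knots, the rate is $J^{-2}$ for every $\rho<0$, with a constant depending on the distribution. This includes the range $-1\le\rho<0$, which (2) excludes and which contains the values $\hat\rho\simeq-0.7$ estimated on financial data by Allouche et al. (2022). Like the original theorem, these results concern the existence of a good network, and do not say whether adversarial training finds it.

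## Appendix A. Auxiliary results

Dots denote derivatives in $t$. Let $\mathcal B$ be the set of bounded functions $\psi$ of $t\in(0,\infty)$ whose derivative is bounded and Lipschitz. Thus $\psi$, $\dot\psi$ and $\ddot\psi$ are bounded, the last being defined almost everywhere. By the product rule, **$\mathcal B$ is closed under sums and products**.

**Lemma 6** *The following functions belong to $\mathcal B$:*

*(i) $s^c$ for $c\ge0$, and $P(u)$ for $P\in C^2([0,1])$;*

*(ii) $g/t$ and $g/t^2$;*

*(iii) $1/D$ and $t/D$;*

*(iv) $R/s^p$ for $0<p<-\rho$, under $(\mathbf H_2)$ and $(\mathbf H_3)$.*

**Proof** (i) This follows from $s^c=e^{-ct}$ and $u=1-e^{-t}$.

(ii) The function $u/t=\int_0^1e^{-tv}\,\mathrm dv$ and all its $t$-derivatives are bounded by $1$. For $k=1,2$, write $g/t^k=(g/u^k)(u/t)^k$, where $g/u^k$ is a polynomial in $u$.

(iii) By (i), $m\in\mathcal B$, so $\dot D$ and $\ddot D$ are bounded. Since $D\ge\log2$, it follows that $1/D\in\mathcal B$. Then $t/D=1-m/D\in\mathcal B$.

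(iv) Let $E(t)=\varepsilon(e^t/\eta)$. As $\rho+\delta(x)<-p$ for large $x$, the assumptions give

$$E(t)=E(0)\exp\Big(\int_0^t\big(\rho+\delta(e^\tau/\eta)\big)\,\mathrm d\tau\Big)=\mathcal O(e^{-pt})\quad\text{on }[0,\infty). \tag{9}$$

In particular, the integral in (5) converges. The three functions

$$R=\int_t^\infty E,\qquad \dot R=-E,\qquad \ddot R=-\big(\rho+\delta(e^t/\eta)\big)E$$

are all $\mathcal O(e^{-pt})$, and $E$ is locally Lipschitz. Hence $e^{pt}R\in\mathcal B$. ■

**Lemma 7** *Let $f$ be continuous on $[0,1]$ and differentiable on $(0,1)$, with $f(0)=0$. Its piecewise linear interpolant $N$ at knots $0=u_0<\dots<u_J=1$ is a ReLU network with $J$ neurons. On each cell $I=(u_{j-1},u_j)$,*

$$\sup_I|f-N|\le\frac{|I|}4\,\sup_{v,w\in I}|f'(v)-f'(w)|. \tag{10}$$

**Proof** Let $d_j$ be the slope of $N$ on the $j$th cell, and $d_0=0$. Then $N(u)=\sum_{j=1}^J(d_j-d_{j-1})\,\sigma(u-u_{j-1})$. For $u\in I=(x,y)$,

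$$f(u)-N(u)=\frac{(u-x)(y-u)}{y-x}\left(\frac{f(u)-f(x)}{u-x}-\frac{f(y)-f(u)}{y-u}\right).$$

The first factor is at most $|I|/4$. By the mean value theorem, both difference quotients are values of $f'$ on $I$. ■

## Appendix B. Proof of main results

**Proof of Proposition 1.** Insert (4) into $\sum_jc_j\Phi_j$. The coefficient of $\Phi_1$ is $c_1+c_2+c_3/2=0$, and that of $-s/t$ is $c_2+c_3/2=\gamma/2$. Hence

$$\gamma+\sum_{j=0}^3c_j\Phi_j=\gamma-\frac\beta t-\frac{\gamma s}{2t}+\frac{\beta s}{2t^2}=(\gamma t-\beta)\Big(\frac1t-\frac s{2t^2}\Big). \tag{11}$$

By $(\mathbf H_1)$ with $x=e^t/\eta$ and by (5), we have $f^{\mathrm{TIF}}=(\gamma t-\beta-R)/D$. Taking out the common factor $\gamma t-\beta$ in (3) and using $D=t+m$ gives

$$\begin{aligned}f^{\mathrm{CTIF}}+\kappa us^2+\frac RD&=\frac{\gamma t-\beta}D\left[1-g\,(t+m)\Big(\frac1t-\frac s{2t^2}\Big)\right]\\&=\frac{\gamma t-\beta}D\left[(1-g)-\frac gt\Big(m-\frac s2\Big)+\frac g{t^2}\,\frac{ms}2\right].\end{aligned}$$

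This is (6), with

$$P_0=\frac{1-g}{s^2}=1+2u+3u^2+4u^3,\qquad P_1=\frac{m-s/2}{s^2},\qquad P_2=\frac m{2s}.$$

The last two functions are smooth on $[0,1]$ because $m=\sum_{k\ge1}(s/2)^k/k$ for $|s|<2$.

As $u\to0$, we have $f^{\mathrm{TIF}}\to0$ since $q_X(1-\eta)=1$. Also $h\to0$, while $g=\mathcal O(u^4)$ and (11) is $\mathcal O(u^{-2})$. So $f^{\mathrm{CTIF}}\to0$ by (3). ■

**Proof of Proposition 2.** Divide (6) by $s^p$. Since $2-p\ge0$, the result $\psi=f^{\mathrm{CTIF}}/s^p$ is a sum of products of functions listed in Lemma 6. Therefore $\psi\in\mathcal B$. Applying $\partial_u=s^{-1}\partial_t$ to $f^{\mathrm{CTIF}}=s^p\psi$ gives

$$\partial_uf^{\mathrm{CTIF}}=s^{p-1}(\dot\psi-p\psi),\qquad \partial_u^2f^{\mathrm{CTIF}}=s^{p-2}\big(\ddot\psi-(2p-1)\dot\psi+p(p-1)\psi\big).$$

The first derivative is thus locally Lipschitz, and (7) holds. ■

**Proof of Corollary 3.** In both cases of (2), $p=1+\alpha$ satisfies $p\le2$ and $p<-\rho$. For $0<u<v<1$, the bound (7) and $\alpha\le1$ yield

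$$|\partial_uf^{\mathrm{CTIF}}(v)-\partial_uf^{\mathrm{CTIF}}(u)|\le C\int_u^v(1-x)^{\alpha-1}\,\mathrm dx\le C\int_u^v(v-x)^{\alpha-1}\,\mathrm dx=\frac C\alpha(v-u)^\alpha.$$

So the derivative extends to an $\alpha$-Hölder function on $[0,1]$. As $f^{\mathrm{CTIF}}$ is continuous on $[0,1]$, this extension is also its derivative at the endpoints. ■

**Proof of Theorem 4.** Apply Lemma 7 to $f^{\mathrm{CTIF}}$ with $u_j=j/J$. The right-hand side of (10) is at most $[\partial_uf^{\mathrm{CTIF}}]_\alpha J^{-\alpha-1}/4$, and the seminorm is finite by Corollary 3. ■

**Proof of Theorem 5.** Fix $p$ and $C$ as in Proposition 2, and let $r=2/p\ge1$. Apply Lemma 7 with $u_j=1-(1-j/J)^r$. The cells are

$$I_k=\{u:(k/J)^r<1-u<((k+1)/J)^r\},\qquad k=0,\dots,J-1.$$

On the closure of $I_0$, (7) gives $|f^{\mathrm{CTIF}}|\le CJ^{-rp}=CJ^{-2}$. The interpolant obeys the same bound, so the error there is at most $2CJ^{-2}$.

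For $k\ge1$, the mean value theorem gives $|I_k|\le(r/J)(2k/J)^{r-1}$, and (7) gives $|\partial_u^2f^{\mathrm{CTIF}}|\le C(k/J)^{2-2r}$ almost everywhere on $I_k$. By (10), the error on $I_k$ is at most

$$\frac{|I_k|^2}4\,C\,(k/J)^{2-2r}\le4^{r-2}r^2C\,J^{-2}.$$

This bound does not depend on $k$, which proves the result. ■
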